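# The Envelope Mechanism and the Optimal Conversion from Approximate to Rényi Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rényi Differential Privacy (RDP) guarantees are routinely converted into $(\varepsilon,\delta)$-DP guarantees. The opposite direction is harder: many of the most sample-efficient private learners have infinite Rényi divergences, and generic repairs either require $\delta$ to be polynomially small in the number $N$ of outputs, or square the sample size. In this work, we determine the cost of this conversion. We introduce the *Envelope Mechanism*, which imitates any $(\varepsilon,\delta)$-DP algorithm on $n\ll1/\delta$ samples while giving the privacy loss any prescribed tail. For constant privacy parameters, it uses $O(n+nK/\log\frac1{n\delta}+K)$ samples, with $K=\log\log N$ for RDP, $K=\sqrt{\log N}$ for concentrated DP, and $K=\log^*N$ for KL privacy. In particular, RDP costs only a constant factor, plus $O(\log\log N)$ samples, once $\delta\ll1/(n\log N)$. We prove a matching lower bound for every tail. Finally, we determine the sample complexity of PAC learning under each of these three notions, up to a factor polynomial in the Littlestone dimension.

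## 1 INTRODUCTION

Differential Privacy (DP) (Dwork et al., 2006) asks that the output of an algorithm depend little on any single record. We write $A_x$ for the output law of an algorithm $A$ on a dataset $x$, and $x\sim x'$ when two datasets of the same size differ in one record. The algorithm is $(\varepsilon,\delta)$-DP if $A_x(E)\le e^\varepsilon A_{x'}(E)+\delta$ for all events $E$ and all $x\sim x'$. This allows a record to be revealed outright with probability $\delta$. Definitions based on divergences exclude such failures and compose more simply.

**Definition 1 (Divergence-based privacy).** *Let $\mathcal D_\lambda$ be the Rényi divergence of order $\lambda$, with $\mathcal D_1$ the Kullback–Leibler divergence. An algorithm $B$ is*

- *$(\alpha,\rho)$-RDP (Mironov, 2017) if $\mathcal D_\alpha(B_x\|B_{x'})\le\rho$ for all $x\sim x'$;*
- *$\rho$-zCDP (Bun and Steinke, 2016) if it is $(\lambda,\lambda\rho)$-RDP for all $\lambda>1$;*
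- *$\rho$-KL-private (Barber and Duchi, 2014) if $\mathcal D_1(B_x\|B_{x'})\le\rho$ for all $x\sim x'$.*

Much of private learning theory lies outside of this definition. Thresholded histograms, Propose-Test-Release (Dwork and Lei, 2009) and the learners built from them have outputs that are possible on one dataset and impossible on its neighbor. It is thus natural to ask how many more samples a task can require under Definition 1 than under $(\varepsilon,\delta)$-DP.

As an illustration, suppose that a service wants to publish a frequent search query, among $N$ possible strings. A thresholded histogram needs about $\log(1/\delta)$ occurrences of the query, whatever $N$ is. To make its divergences finite, one can output a uniformly random string with small probability. A query typed by a single user then has probability about $\delta$ with this user, and less than $1/N$ without. It contributes about $\delta^\alpha N^{\alpha-1}$ to the sum that defines $\mathcal D_\alpha$, so we need $\log(1/\delta)\gtrsim\log N$, and we are back to the cost of pure DP. For histograms, Bun et al. (2018) designed a noise distribution that brings this down to $\log\log N$. We show that **the same doubly logarithmic cost is achievable for every algorithm**, with no assumption on how it works.

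We make four contributions. **(i)** We show that after subsampling, the output probabilities of any $(\varepsilon,\delta)$-DP algorithm are stable under all small deletions simultaneously. **(ii)** We use this to build the Envelope Mechanism, which converts such an algorithm to RDP, zCDP, KL privacy, or any other prescribed tail of the privacy loss. **(iii)** We prove that its sample size is optimal. **(iv)** We deduce sample complexity bounds for PAC learning and for learning Gaussians. Our results concern sample size only, and the mechanism is not computationally efficient.

Section 2 discusses earlier work, and Section 3 sets up a common language for the target guarantees. Section 4 contains the mechanism and the lower bound, and Section 5 the applications. Logarithms are natural, and $\log^*N$ is the number of logarithms needed to bring $N$ to at most $1$.

## 2 RELATED WORK

**Conversions between privacy notions.** Going from RDP to $(\varepsilon,\delta)$-DP is well understood (Mironov, 2017; Canonne et al., 2020). We know of two generic routes in the other direction. The first is the folklore mixture with a uniform output, which Lin et al. (2025) extend to continuous spaces. It needs $\log(1/\delta)\gtrsim\log N$ for RDP and zCDP, and $\log(1/\delta)\gtrsim\log\log N$ for KL privacy.

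The second route goes through replicability. Bun et al. (2023) turn a private algorithm on $n$ samples into a replicable one on $\tilde O(n^2)$ samples, and show that this quadratic loss is unavoidable. One can then run the replicable algorithm on disjoint blocks and select the common output with the histogram of Bun et al. (2018). This yields RDP with $\tilde O(n^2)\log\log N$ samples. Our conversion is linear in $n$. To our knowledge, the optimal cost was not known for any of the notions in Definition 1.

**Envelopes and deletions.** Pointwise envelopes of output densities are used by Borgs et al. (2018) to extend pure DP algorithms. Taking extrema over large subsets of the data is a known way to privatize black-box functions (Cummings and Durfee, 2020; Fang et al., 2022; Kohli and Laskowski, 2023; Linder et al., 2025), and Ghazi et al. (2023) use stability of output distributions under deletions to obtain user-level $(\varepsilon,\delta)$-DP. Our max–min construction belongs to this family. It differs in two ways: we control all deletions without a union bound, and we let the penalty for a deletion grow with the penalty already paid. The coupling in our stability lemma is the standard one from amplification by subsampling (Balle et al., 2018).

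**Lower bounds.** Packing arguments show that identifying one of $N$ values takes of order $\log N$ records under pure DP (Hardt and Talwar, 2010), $\sqrt{\log N}$ under zCDP (Bun and Steinke, 2016), and $\log\log N$ under truncated CDP (Bun et al., 2018). We use the same principle, on a task for which this cost multiplies the sample size.

## 3 TAILS OF THE PRIVACY LOSS

We treat all target guarantees at once, through the tail of the privacy loss. Output sets are finite unless stated otherwise.

**Definition 2 ($\varphi$-privacy).** *A tail function is a nondecreasing map $\varphi:[0,\infty)\to(0,\infty)$. An algorithm $B$ is $\varphi$-private if for all $x\sim x'$ and $s\ge0$,*
$$\Pr_{y\sim B_x}\left[\log\frac{B_x(y)}{B_{x'}(y)}>\varphi(s)\right]\le e^{-s}.$$

**Examples.** The constant function $\varepsilon$ gives pure $\varepsilon$-DP. By Markov's inequality (see Appendix B.2), $\rho$-zCDP, $(\alpha,\rho)$-RDP and $\rho$-KL privacy imply $\varphi$-privacy with, respectively,
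$$\varphi(s)=\rho+2\sqrt{\rho s},\qquad \varphi(s)=\rho+\frac{s}{\alpha-1},\qquad \varphi(s)=(\rho+1)e^{s}.\tag{1}$$

**Links to group privacy.** Under Definition 2, the amount by which $-\log B_x(y)$ can grow between neighbors depends on its current value. The relevant quantity is the number of such steps needed to divide a probability by $N$.

**Definition 3 (Depth).** *Given $a\ge0$, let $s_0=a$ and $s_{j+1}=s_j+\varphi(s_j)$. The depth of $\varphi$ is $K_\varphi(a,N)=\min\{j: s_j\ge a+\log N\}$.*

**Lemma 1.** *Let $B$ be $\varphi$-private, and let $x,x'$ differ in at most $j$ records. If $B_x(y)>e^{-a}$, then $B_{x'}(y)>e^{-s_j}$.*

Indeed, an output of probability larger than $e^{-s}$ cannot have privacy loss larger than $\varphi(s)$. It therefore has probability larger than $e^{-s-\varphi(s)}$ on every neighbor, and the lemma follows by induction.

## 4 THE ENVELOPE MECHANISM

### 4.1 Mechanism and privacy guarantees

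Let $A$ be an $(\varepsilon_0,\delta)$-DP algorithm on $n$ records, with $0<\varepsilon_0\le1$, $\delta>0$, and outputs in a set $\mathcal Y$ of size $N\ge2$. The data domain is arbitrary. Our mechanism receives a dataset $x$ of $m$ records, and we set
$$\gamma=n/m,\qquad \eta=3\gamma\varepsilon_0 .$$
For $I\subset[m]$, let $p^x_I$ be the output law of $A$ on $n$ records drawn without replacement, in random order, from the records of $x$ outside of $I$. We would like to imitate $p^x_\emptyset$. The starting point is that deletions change these laws by a small multiplicative factor, up to one residual that is common to all of them.

**Lemma 2 (Stability under deletions).** *Let $m\ge\max(2n,4k)$. For every $x$, there is a function $r:\mathcal Y\to[0,\infty)$ with $\sum_y r(y)\le4n\delta e^{6\gamma k}$ such that, for all $y$ and all $|I|\le k$,*
$$p^x_\emptyset(y)\le e^{\eta|I|}p^x_I(y)+r(y)\qquad\text{and}\qquad e^{-\eta|I|}p^x_I(y)\le p^x_\emptyset(y)+r(y).$$

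A union bound over $I$ would cost a factor of order $\binom mk$ instead of $e^{6\gamma k}$. We can now define the mechanism.

**Definition 4 (Envelope Mechanism).** *Let $a>0$, and let $0=u_0\le u_1\le\dots\le u_k$ be penalties. For $|I|\le k$, define*
$$\underline p^x_I(y)=\min_{J\supset I,\ |J|\le k}e^{\eta(|J|-|I|)}p^x_J(y),\qquad V_x(y)=\max_{|I|\le k}\ e^{-\eta|I|-u_{|I|}}\,\underline p^x_I(y).$$
*The Envelope Mechanism outputs $y$ with probability proportional to $W_x(y)=\max\{V_x(y),e^{-a}/N\}$.*

The minimum removes the outputs that owe their probability to a few records. The maximum makes this removal gradual. A neighbor of $x$ can always delete the record on which they differ, so an output whose maximizer has size $j$ has privacy loss at most about $u_{j+1}-u_j$. Lemma 2 shows that, for $j\ge1$, these outputs have total probability at most $e^{-a-u_j}$. The increments of the penalties can thus grow like $\varphi(a+u_j)$, and the floor $e^{-a}/N$ is reached quickly.

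**Theorem 1 (Guarantees of the Envelope Mechanism).** *Let $\varphi$ be a tail function, let $\varepsilon=\min(\varphi(0),1)$, and assume that $n\delta\le(\varepsilon/48)^4$. Set*
$$\Lambda=\log\frac1{n\delta},\qquad a=\frac\Lambda2,\qquad k=2K_\varphi(a,N)+1,$$
*and choose $u_1=\varepsilon/2$ and $u_{j+1}=u_j+\varphi(a+u_j)/2$ for $j\ge1$. If*
$$m\ge\max\left\{2n,\ 4k,\ \frac{24\,n\,\varepsilon_0}{\varepsilon},\ \frac{24\,n\,k}{\Lambda}\right\},\tag{2}$$
*then the Envelope Mechanism $B$ is $\varphi$-private, and $\mathrm{TV}(B_x,p^x_\emptyset)\le2\sqrt{n\delta}$ for every dataset $x$.*

Lemma 2 and Theorem 1 are proved in Appendix A. When the records of $x$ are i.i.d., so are those of the subsample. Therefore $B$ solves every statistical task that $A$ solves, with failure probability larger by at most $2\sqrt{n\delta}$. Suitable choices of $\varphi$ give the guarantees of Definition 1.

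**Corollary 1 (Conversion to zCDP, RDP and KL privacy).** *Let $0<\varepsilon\le1$, $\alpha>1$ and $n\delta\le(\varepsilon/48)^4$. Each guarantee below is achievable with the accuracy of Theorem 1 and*
$$m=O\left(n+\frac{n\varepsilon_0}{\varepsilon}+\frac{nK}{\Lambda}+K\right).$$

| Target | Guarantee for neighbors | $K$ |
|---|---|---|
| zCDP | $\mathcal D_\lambda\le6\lambda\varepsilon^2$ for all $\lambda\ge1$ | $\lceil3\sqrt{\log N}/\varepsilon\rceil$ |
| RDP | $\mathcal D_\lambda\le\min(3\lambda\varepsilon^2,6\varepsilon)$ for all $1\le\lambda\le\alpha$ | $\lceil3\alpha\log(1+\log N)\rceil$ |
| KL | $\mathcal D_1\le2\varepsilon^2$ | $\log^*N$ |

**RDP at constant cost.** Take $\varepsilon=\varepsilon_0$, and suppose in addition that $n\delta\le(1+\log N)^{-\alpha}$. Then $m=O(n+K)$ samples give $(3\varepsilon_0^2,\alpha)$-truncated CDP in the sense of Bun et al. (2018). For orders up to $\alpha$, this is within a constant of the bound $\lambda\varepsilon_0^2/2$ that $A$ would satisfy with $\delta=0$.

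**Orders close to $\log(1/\delta)$.** For $\alpha=1+2\log(1/\delta)$, $(\alpha,1/2)$-RDP implies $(1,\delta)$-DP (Mironov, 2017, Proposition 3). When $\delta\le1/n^2$, $n\ge\log(1/\delta)$ and $n$ exceeds an absolute constant, Corollary 1 gives the converse with $O(\log\log N)$ times more samples. The two notions then have the same statistical power, up to this factor.

**Other tails.** Theorem 1 also covers pure DP, with depth $\lceil\log N/\varepsilon\rceil$. Taking $\varphi(s)=\varepsilon$ for $s\le\log(1/\delta')$ and $\varphi(s)=\varepsilon+\log N$ afterwards gives $(\varepsilon,\delta')$-DP, with depth at most $2+\log(1/\delta')/\varepsilon$ for every $N$.

### 4.2 Tightness

The depth multiplies $n$ in (2), whereas for a single histogram it is only an additive cost. We show that the product is necessary, even when $\varepsilon_0$ is small. A *task* is a family of distributions, each with a set of correct outputs, and it must be solved for each distribution from i.i.d. samples.

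**Theorem 2 (Lower bound).** *Let $n\ge2$, $0<\varepsilon_0\le1$, $\delta\le1/n$ and $L=\log(1/\delta)$. Assume that $n\ge100L/\varepsilon_0$ and $N\ge\delta^{-28}$. There is a task with at most $N$ outputs that an $(\varepsilon_0,\delta)$-DP algorithm solves with probability $0.99$ from $n$ samples, and such that for every tail function $\varphi$, any $\varphi$-private algorithm that solves it with probability $1/2$ uses*
$$m\ge\frac n{24}\left(\frac{K_\varphi(5L,\sqrt N)}{L}-7\right)$$
*samples.*

The proof is given in Appendix B. Together with (1), it matches the three rows of Corollary 1.

**Corollary 2.** *Fix $n,\varepsilon_0,\delta$ as in Theorem 2, $0<\rho\le1$ and $\alpha\ge2$. For all large enough $N$, this task requires $\Omega(nK/L)$ samples, where $K=\sqrt{(\log N)/\rho}$ under $\rho$-zCDP, $K=\alpha\log\log N$ under $(\alpha,\rho)$-RDP, and $K=\log^*N$ under $\rho$-KL privacy. The implied constant is absolute.*

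**Comparison with Theorem 1.** Suppose that both theorems apply and that $\delta\le1/n^2$, so that $L/2\le\Lambda\le L$. The sequence of Definition 3 climbs at least as fast from a higher starting point, so
$$K_\varphi(\Lambda/2,N)\le\lceil5L/\varepsilon\rceil+2K_\varphi(5L,\sqrt N).$$
For *every* $\varphi$, the two theorems thus agree up to an absolute constant factor and an additive $O(n/\varepsilon)$ that does not depend on $N$.

**The term $n\varepsilon_0/\varepsilon$.** This term of Corollary 1 is necessary for a standard reason. For a large constant $C$ and $n\ge C/\varepsilon_0$, a count with Laplace noise distinguishes Bernoulli parameters $0$ and $C/(n\varepsilon_0)$ from $n$ samples under $\varepsilon_0$-DP. Samples of size $m$ from these two laws differ in $Cm/(n\varepsilon_0)$ records on average. By Pinsker's inequality, under any guarantee of Corollary 1, each record moves the output by $O(\varepsilon)$ in total variation. Hence $m=\Omega(n\varepsilon_0/\varepsilon)$.

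## 5 THE CASE OF PRIVATE LEARNING

We fix the privacy parameters in this section to $1$-zCDP, $(2,1)$-RDP and $1$-KL privacy. The notation $\tilde O$ hides factors polylogarithmic in its argument. Proofs are in Appendix C.

### 5.1 PAC learning

Let $\mathcal H$ be a class of Boolean functions on a finite domain. A learner sees points drawn from an unknown distribution and labeled by an unknown $h\in\mathcal H$. With probability $3/4$, it must output a function, not necessarily in $\mathcal H$, with error at most $1/4$.

Under pure DP, the sample complexity is characterized by the representation dimension of Beimel et al. (2019). Under $(\varepsilon,\delta)$-DP, a polynomial in the Littlestone dimension suffices (Ghazi et al., 2021). The Envelope Mechanism locates the three intermediate notions.

**Corollary 3.** *Let $\mathcal H$ have Littlestone dimension $d\ge1$, and let $R=3+\mathrm{RepDim}(\mathcal H)$. The sample complexity of learning $\mathcal H$ is at least $\Omega(\Gamma(R))-O(1)$ and at most $\tilde O(d^6)\,\Gamma(R)$, where*
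$$\Gamma(R)=\sqrt R\ \text{ for zCDP},\qquad\Gamma(R)=\log R\ \text{ for RDP},\qquad\Gamma(R)=\log^*R\ \text{ for KL privacy}.$$

For instance, lines in the plane over $\mathbb Z_p$ have $d=2$ and $R=\Theta(\log p)$ (Feldman and Xiao, 2015). Their sample complexities under the three notions are therefore $\Theta(\sqrt{\log p})$, $\Theta(\log\log p)$ and $\Theta(\log^*p)$.

### 5.2 Learning Gaussians

When the sample size of $A$ depends additively on $\log(1/\delta)$, choosing $\Lambda$ of order $K$ makes the cost of the conversion additive too.

**Corollary 4.** *Let $\kappa\ge3$ and $0<\tau<1$. Gaussians in $\mathbb R^d$ with mean of norm at most $\kappa$ and covariance between $I_d$ and $\kappa I_d$ can be learned to total variation distance $\tau$, with probability $3/4$, from $\tilde O(d^2/\tau^2+d\sqrt{\log\kappa})$ samples under zCDP, and from $\tilde O(d^2/\tau^2+\log\log\kappa)$ samples under RDP.*

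In comparison, the polynomial-time zCDP estimator of Kamath et al. (2019) pays $d^{3/2}\sqrt{\log\kappa}$ for the range of the covariance.

## 6 CONCLUSION

We determined the number of samples needed to turn an $(\varepsilon,\delta)$-DP algorithm with $\delta\ll1/n$ into one that satisfies RDP, zCDP or KL privacy. The dependence on the output space is governed by the depth of the target guarantee, which is only $\log\log N$ for RDP. The Envelope Mechanism uses the exact output probabilities of the original algorithm on all subsamples. Whether a polynomial-time conversion can come close to the same sample size remains open.

## References

- I. Aden-Ali, H. Ashtiani, and G. Kamath. On the sample complexity of privately learning unbounded high-dimensional Gaussians. *ALT*, 2021.
- B. Balle, G. Barthe, and M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. *NeurIPS*, 2018.
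- R. F. Barber and J. Duchi. Privacy and statistical risk: Formalisms and minimax bounds. arXiv preprint, 2014.
- A. Beimel, K. Nissim, and U. Stemmer. Characterizing the sample complexity of pure private learners. *JMLR*, 2019.
- C. Borgs, J. Chayes, A. Smith, and I. Zadik. Private algorithms can always be extended. arXiv preprint, 2018.
- M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.
- M. Bun, C. Dwork, G. Rothblum, and T. Steinke. Composable and versatile privacy via truncated CDP. *STOC*, 2018.
- M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.
- C. Canonne, G. Kamath, and T. Steinke. The discrete Gaussian for differential privacy. *NeurIPS*, 2020.
- R. Cummings and D. Durfee. Individual sensitivity preprocessing for data privacy. *SODA*, 2020.
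- C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.
- C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- J. Fang, W. Dong, and K. Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. *CCS*, 2022.
- V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. *SIAM Journal on Computing*, 2015.
- B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. *STOC*, 2021.
- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang. User-level differential privacy with few examples per user. *NeurIPS*, 2023.
- M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
- G. Kamath, J. Li, V. Singhal, and J. Ullman. Privately learning high-dimensional distributions. *COLT*, 2019.
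- N. Kohli and P. Laskowski. Differential privacy for black-box statistical analyses. *PoPETs*, 2023.
- Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv preprint, 2025.
- E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke. Privately evaluating untrusted black-box functions. *STOC*, 2025.
- I. Mironov. Rényi differential privacy. *CSF*, 2017.

---

# Appendix

Appendix A proves the upper bounds, Appendix B the lower bounds, and Appendix C the applications to learning.

## A Proofs for the Envelope Mechanism

### A.1 Stability under deletions (Lemma 2)

We fix $x$ and drop it from the notation. Inequalities between functions on $\mathcal Y$ are pointwise.

**The residual.** Let $T$ be a uniform ordered $n$-tuple of distinct elements of $[m]$, let $h$ be uniform in $[n]$, and let $v$ be uniform among the indices that are not in $T$. Let $T'$ be obtained from $T$ by replacing $T_h$ with $v$. Define
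$$\Delta(y)=\big(A_{x_T}(y)-e^{\varepsilon_0}A_{x_{T'}}(y)\big)_++\big(A_{x_{T'}}(y)-e^{\varepsilon_0}A_{x_T}(y)\big)_+ .$$
The datasets $x_T$ and $x_{T'}$ differ in at most one record, so $\sum_y\Delta(y)\le2\delta$. Set
$$r_i(y)=2ne^{3\gamma k}\,\mathbb E\big[\Delta(y)\mathbf 1\{T_h=i\}\big],\qquad r=e^{\eta k}\sum_{i=1}^m r_i .$$
The events $\{T_h=i\}$ are disjoint and $\eta\le3\gamma$, so $\sum_yr(y)\le4n\delta e^{6\gamma k}$.

**Deleting one more record.** Let $|I|=j<k$ and $i\notin I$. Let $F$ be the event that $T_h=i$ and that both $T$ and $v$ avoid $I$. We have $m-n\ge m/2$, $2j/m\le1/2$, and $1-z\ge e^{-3z/2}$ on $[0,1/2]$. Hence
$$\Pr[F]=\frac1m\prod_{l=1}^n\left(1-\frac j{m-l}\right)\ge\frac1m\left(1-\frac{2j}m\right)^n\ge\frac{e^{-3\gamma k}}m .$$
Conditionally on $F$, the tuple $T'$ is uniform among those that avoid $I\cup\{i\}$, and $T$ is uniform among those that avoid $I$ and contain $i$. Write $\tilde p=\mathbb E[A_{x_T}\mid F]$ and $t=n/(m-j)\le4\gamma/3$. A uniform tuple that avoids $I$ contains $i$ with probability $t$, so
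$$p_I=(1-t)\,p_{I\cup\{i\}}+t\,\tilde p .$$
By definition of $\Delta$,
$$e^{-\varepsilon_0}p_{I\cup\{i\}}-\mathbb E[\Delta\mid F]\le\tilde p\le e^{\varepsilon_0}p_{I\cup\{i\}}+\mathbb E[\Delta\mid F].$$
Since $F\subset\{T_h=i\}$, the bound on $\Pr[F]$ gives $t\,\mathbb E[\Delta\mid F]\le r_i$. Moreover, $1-t+te^{\varepsilon_0}\le e^{2t\varepsilon_0}\le e^\eta$ because $\varepsilon_0\le1$, and $1-t+te^{-\varepsilon_0}\ge e^{-t\varepsilon_0}\ge e^{-\eta}$ by convexity. Therefore
$$e^{-\eta}p_{I\cup\{i\}}-r_i\le p_I\le e^\eta p_{I\cup\{i\}}+r_i.\tag{3}$$

**Chaining.** Let $|I|\le k$. We apply (3) while adding the elements of $I$ one at a time, and obtain
$$p_\emptyset\le e^{\eta|I|}p_I+e^{\eta k}\sum_{i\in I}r_i,\qquad e^{-\eta|I|}p_I\le p_\emptyset+\sum_{i\in I}r_i .$$
Both residual terms are at most $r$. ∎

### A.2 Privacy and accuracy (Theorem 1)

Fix $x$, write $p=p^x_\emptyset$, and let $r$ be given by Lemma 2. Condition (2) gives $\eta\le\varepsilon/8$ and $6\gamma k\le\Lambda/4$, and the assumption on $\delta$ reads $e^{-\Lambda/4}\le\varepsilon/48$. Thus
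$$\sum_yr(y)\le4e^{-3\Lambda/4}\le\frac{\varepsilon}{12}e^{-a},\qquad e^{-a}\le\left(\frac\varepsilon{48}\right)^2.\tag{4}$$
Since $\varphi$ is nondecreasing, two steps of the map $s\mapsto s+\varphi(s)/2$ go at least as far as one step of $s\mapsto s+\varphi(s)$. By induction, $a+u_{2j+1}\ge s_j$, with $s_j$ as in Definition 3. In particular,
$$u_k\ge\log N.\tag{5}$$

**Accuracy.** The first inequality of Lemma 2 gives $V_x\ge\underline p^x_\emptyset\ge p-r$. The second one, together with $\underline p^x_I\le p^x_I$, gives $e^{-\eta|I|}\underline p^x_I\le p+r$ for all $|I|\le k$. For each $y$, choose a set $I$ that attains the maximum in $V_x(y)$, and call its size the *level* of $y$. If $y$ has level $j$, then
$$p(y)-r(y)\le V_x(y)\le e^{-u_j}\big(p(y)+r(y)\big).\tag{6}$$
It follows that $|W_x-p|\le r+e^{-a}/N$. Let $Z_x=\sum_yW_x(y)$. By (4),
$$|Z_x-1|\le\sum_y|W_x(y)-p(y)|\le2e^{-a}\le\frac{\varepsilon}{1000}.\tag{7}$$
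Since $\sum_y|B_x(y)-W_x(y)|=|Z_x-1|$, we get $\mathrm{TV}(B_x,p)\le2e^{-a}=2\sqrt{n\delta}$.

**Positive levels have little weight.** Suppose that $y$ has level $j\ge1$, so that $u_j\ge\varepsilon/2$. Comparing the two sides of (6) gives $(1-e^{-\varepsilon/2})(p(y)+r(y))\le2r(y)$. As $1-e^{-\varepsilon/2}\ge\varepsilon/3$, using (6) once more yields
$$V_x(y)\le\frac6\varepsilon\,e^{-u_j}\,r(y).\tag{8}$$
Call $y$ *floored* if $V_x(y)\le e^{-a}/N$. By (4), (5) and (8), every output of level $k$ is floored.

**Privacy loss of each output.** Let $x'$ differ from $x$ in record $i$, and let $\ell(y)=\log(B_x(y)/B_{x'}(y))$. Inequality (7) holds for both datasets, so
$$\ell(y)\le\log\frac{W_x(y)}{W_{x'}(y)}+\frac\varepsilon4 .$$
If $y$ is floored, then $W_x(y)\le W_{x'}(y)$, and so $\ell(y)\le\varphi(0)$.

Otherwise, $W_x(y)=V_x(y)$ and the maximizer $I$ has size $j<k$. Let $J=I\cup\{i\}$. The quantity $\underline p_J$ does not depend on record $i$, and its minimum ranges over a subfamily of the sets used for $\underline p_I$. Hence
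$$\underline p^{x'}_J(y)=\underline p^x_J(y)\ge e^{-\eta}\,\underline p^x_I(y).$$
Using $J$ in the maximum that defines $V_{x'}$, we obtain $W_{x'}(y)\ge e^{-2\eta-(u_{j+1}-u_j)}V_x(y)$. Since $2\eta\le\varepsilon/4$ and $\varepsilon\le\varphi(0)$,
$$\ell(y)\le u_{j+1}-u_j+\frac\varepsilon2\le\begin{cases}\varphi(0)&\text{if }j=0,\\ \varphi(a+u_j)&\text{if }j\ge1.\end{cases}$$

**Bounding the tail.** Let $s\ge0$, and suppose that $\ell(y)>\varphi(s)$. By the previous step, $y$ is not floored and has a level $j\ge1$ with $a+u_j>s$. Then (8) gives $W_x(y)\le6e^{a-s}r(y)/\varepsilon$. We sum over all such $y$, and use (4) and $Z_x\ge1/2$:
$$\Pr_{y\sim B_x}[\ell(y)>\varphi(s)]\le2\cdot\frac{6e^{a-s}}\varepsilon\cdot\frac{\varepsilon e^{-a}}{12}=e^{-s}.\qquad∎$$

### A.3 From tails to divergences (Corollary 1)

In this subsection, $\xi$ is an exponential random variable of mean $1$.

**Lemma 3.** *Let $B$ be $\varphi$-private, $x\sim x'$, $\lambda\ge1$ and $t=\lambda-1$. Then*
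$$\mathcal D_\lambda(B_x\|B_{x'})\le\lambda\,\mathbb E\big[\varphi(\xi)^2e^{t\varphi(\xi)}\big].$$
*If $t>0$, we also have $\mathcal D_\lambda(B_x\|B_{x'})\le\frac1t\log\mathbb E\,e^{t\varphi(\xi)}$.*

*Proof.* Write $P=B_x$, $Q=B_{x'}$ and $\ell=\log(P/Q)$. By Definition 2, $P$ and $Q$ have the same support, and $\varphi(\xi)$ stochastically dominates both $\ell_+$ under $P$ and $(-\ell)_+$ under $Q$. The second claim follows, since $\mathcal D_\lambda=\frac1t\log\mathbb E_Pe^{t\ell}$.

For the first claim, let $g(z)=(e^{tz}-1)/t+e^{-z}-1$, where the first term is read as $z$ when $t=0$. Since $\mathbb E_Pe^{-\ell}=1$ and $\log w\le w-1$, we have $\mathcal D_\lambda\le\mathbb E_P\,g(\ell)$. Besides, $g(0)=g'(0)=0$ and $g''(z)=te^{tz}+e^{-z}$. Taylor's formula gives $g(z)\le\lambda z^2e^{tz}/2$ for $z\ge0$, and $g(z)\le\lambda z^2e^{-z}/2$ for $z<0$. Hence
$$\mathcal D_\lambda\le\frac\lambda2\Big(\mathbb E_P\big[\ell_+^2e^{t\ell_+}\big]+\mathbb E_Q\big[(-\ell)_+^2\big]\Big),$$
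and each expectation is at most $\mathbb E[\varphi(\xi)^2e^{t\varphi(\xi)}]$. ∎

We now apply Theorem 1 to three tail functions with $\varphi(0)=\varepsilon$. We use that $\Pr[\xi\ge a]=e^{-a}\le(\varepsilon/48)^2$, and that given $\xi\ge a$, the variable $\xi-a$ has the law of $\xi$.

**zCDP.** Let $\varphi(s)=\varepsilon\sqrt{1+s}$. If $t\varepsilon\le1/2$, then $t\varphi(s)\le1/2+s/4$, and
$$\mathcal D_\lambda\le\lambda\varepsilon^2\sqrt e\;\mathbb E\big[(1+\xi)e^{\xi/4}\big]=\tfrac{28}9\sqrt e\,\lambda\varepsilon^2\le6\lambda\varepsilon^2 .$$
If $t\varepsilon>1/2$, we use $t\varphi(s)\le t^2\varepsilon^2/2+(1+s)/2$ to get
$$t\,\mathcal D_\lambda\le t^2\varepsilon^2/2+\log(2\sqrt e)\le6t^2\varepsilon^2 .$$
Each step of Definition 3 increases $\sqrt{1+s_j}$ by at least $\varepsilon/3$, and a total increase of $\sqrt{\log N}$ suffices. The depth is thus at most $\lceil3\sqrt{\log N}/\varepsilon\rceil$.

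**RDP.** Let $\varphi(s)=\varepsilon+\mathbf 1\{s\ge a\}\frac{s-a+1}{2\alpha}$, and let $\lambda\le\alpha$. If $t\varepsilon\le1$, then
$$\mathcal D_\lambda\le e\lambda\left(\varepsilon^2+e^{-a}\,\mathbb E\Big[\big(\tfrac{\xi+3}2\big)^2e^{(\xi+1)/2}\Big]\right)=e\lambda\left(\varepsilon^2+\tfrac{29}2\sqrt e\,e^{-a}\right)\le3\lambda\varepsilon^2\le6\varepsilon .$$
If $t\varepsilon>1$, then $\mathbb Ee^{t\varphi(\xi)}\le e^{t\varepsilon}(1+2\sqrt e\,e^{-a})\le e^{2t\varepsilon}$, so that $\mathcal D_\lambda\le2\varepsilon\le2\lambda\varepsilon^2$.

Each step multiplies $s_j-a+1$ by at least $1+1/(2\alpha)\ge e^{1/(3\alpha)}$. The depth is thus at most $\lceil3\alpha\log(1+\log N)\rceil$.

**KL privacy.** Let $\varphi(s)=\varepsilon$ for $s<a$, and $\varphi(s)=8e^{(s-a)/4}$ for $s\ge a$. Then $\mathcal D_1\le\varepsilon^2+128e^{-a}\le2\varepsilon^2$. The numbers $w_j=(s_j-a)/4$ satisfy $w_0=0$ and $w_{j+1}\ge e^{w_j}$, so $w_j\ge\log N$ for $j=\log^*N$. ∎

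## B Proofs of the lower bounds

### B.1 Proof of Theorem 2

The assumptions give $n\ge100\log n$. Hence $n>600$, $\delta<1/600$ and $L>6$.

**The task.** Let $M=\lceil\delta^{-4}\rceil$, $G=\lfloor N/M\rfloor$ and $q=4L/n$. A record is an element of $([G]\cup\{*\})^M$, and it *reveals* the coordinates at which it is not $*$. For $\theta\in[G]^M$, a record drawn from $P_\theta$ equals $\theta_c$ at coordinate $c$ with probability $q$, and $*$ otherwise, independently over $c$. The outputs are the pairs $(c,v)\in[M]\times[G]$, and a pair is correct if $v=\theta_c$.

**An $(\varepsilon_0,\delta)$-DP algorithm.** We use a test on subsets, as in Kohli and Laskowski (2023) and Linder et al. (2025). Given $n$ records $z$, call $S\subset[n]$ *coherent* if both of the following hold:

- no two records of $S$ reveal different values at the same coordinate;
- every subset of $S$ of size at least $n/2$ jointly reveals at least $(1-\delta)M$ coordinates.

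Subsets of coherent sets are coherent. The largest size $\sigma(z)$ of a coherent set therefore changes by at most $1$ between neighbors.

The algorithm tests whether $\sigma(z)+\mathrm{Lap}(1/\varepsilon_0)\ge9n/10$. If not, it outputs $(1,1)$. Otherwise, it takes a largest coherent set $S$, draws $c$ uniformly, and outputs $c$ with the value that $S$ reveals at $c$, or with the value $1$ if there is none.

*Privacy.* Let $z,z'$ differ in record $i$. Suppose first that $\sigma(z)$ and $\sigma(z')$ are both at least $4n/5$, and let $S,S'$ be the chosen sets. The set $(S\cap S')\setminus\{i\}$ has size at least $3n/5-1\ge n/2$, and carries the same records in both datasets. Hence $S$ and $S'$ reveal the same value on at least $(1-\delta)M$ coordinates, and the outputs after a successful test are within total variation distance $\delta$. The test is $\varepsilon_0$-DP, so the $(\varepsilon_0,\delta)$ inequality holds.

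In the remaining case, both scores are at most $4n/5+1$. The test then succeeds with probability at most $e^{-\varepsilon_0(n/10-1)}\le\delta$ on either dataset, and the two output laws are within total variation distance $\delta$.

*Accuracy.* Records drawn from $P_\theta$ never conflict. A fixed set of at least $n/2$ records misses each coordinate independently, with probability at most $e^{-qn/2}=\delta^2$. By Hoeffding's inequality and a union bound, $[n]$ is coherent except with probability $2^ne^{-M\delta^2/2}\le2^ne^{-n^2/2}$. In that case, the test fails with probability at most $\delta$, and $c$ is unrevealed with probability at most $\delta$. The total failure probability is below $0.01$.

**Lower bound.** Let $B$ be $\varphi$-private and succeed with probability $1/2$ from $m$ samples. Draw $\theta$ uniformly, and then $x\sim P_\theta^m$. Let $C_c$ be the number of records that reveal coordinate $c$, and set
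$$t=\lceil6qm+\log_2(4M)\rceil\le\frac{24Lm}n+7L.\tag{9}$$
We have $\Pr[C_c\ge t]\le(eqm/t)^t\le2^{-t}\le1/(4M)$. With probability at least $1/4$, the algorithm thus succeeds and all the counts are at most $t$. Consequently, some coordinate $c$ satisfies
$$\mathbb E\big[\mathbf 1\{C_c\le t\}\,B_x(c,\theta_c)\big]\ge\frac1{4M}.$$
The variable in this expectation lies in $[0,1]$. So with probability at least $1/(8M)$, we have both $C_c\le t$ and $B_x(c,\theta_c)\ge1/(8M)>e^{-5L}$.

Let $\bar x$ be obtained from $x$ by writing $*$ at coordinate $c$ of every record. It differs from $x$ in $C_c$ records. On the event above, Lemma 1 with $s_0=5L$ gives $B_{\bar x}(c,\theta_c)>e^{-s_t}$. On the other hand, $\bar x$ is independent of $\theta_c$, so
$$\frac{e^{-s_t}}{8M}\le\mathbb E\,B_{\bar x}(c,\theta_c)\le\frac1G\le\frac{2M}N .$$
Since $16M^2\le\delta^{-9}$ and $\log N\ge28L$, this gives $s_t\ge\log N-9L\ge5L+\log\sqrt N$. In other words, $t\ge K_\varphi(5L,\sqrt N)$, and (9) concludes the proof. ∎

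### B.2 Proof of Equation (1) and Corollary 2

Let $\ell$ be the privacy loss between two neighbors. For $\lambda>1$, Markov's inequality gives $\Pr[\ell>w]\le e^{(\lambda-1)(\mathcal D_\lambda-w)}$. Taking $\lambda=1+\sqrt{s/\rho}$ for zCDP and $\lambda=\alpha$ for RDP yields the first two functions in (1). For KL privacy, $\mathbb E\,\ell_+\le\mathcal D_1+\mathbb Ee^{-\ell}\le\rho+1$, and Markov's inequality yields the third.

For these three functions and $\rho\le1$, the sequence of Definition 3 satisfies, respectively,
$$\sqrt{s_{j+1}}=\sqrt{s_j}+\sqrt\rho,\qquad s_{j+1}+b=\frac{\alpha}{\alpha-1}(s_j+b),\qquad s_{j+1}+2\le e^{s_j+2},\tag{10}$$
where $b=\rho(\alpha-1)$. Hence $K_\varphi(5L,\sqrt N)$ is at least, respectively,
$$\frac{\sqrt{5L+\frac12\log N}-\sqrt{5L}}{\sqrt\rho},\qquad(\alpha-1)\log\left(1+\frac{\log N}{10L+2b}\right),\qquad\log^*N-\log^*\frac1\delta-O(1).$$
Corollary 2 follows from Theorem 2 once $N$ is large enough. ∎

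## C Proofs for private learning

We use that the notions of Definition 1 are preserved by post-processing and by mixtures with data-independent weights. We apply Corollary 1 with $\varepsilon_0=1$, $\varepsilon=1/3$ and $\alpha=2$, which meets the privacy parameters of Section 5.

### C.1 Proof of Corollary 3

Let $N_\tau$ be the smallest number for which there is a distribution $\nu$ on Boolean functions such that, for every $h\in\mathcal H$ and every distribution $\mu$ on the domain,
$$\nu\{g:\mu(g\ne h)\le\tau\}\ge1/N_\tau .$$
We rely on two published results.

- For fixed $0<\tau\le1/4$, we have $1+\log N_\tau=\Theta(R)$. This is the definition of the representation dimension, together with the fact that its accuracy can be boosted (Beimel et al., 2019). That definition uses random lists of functions. One obtains $\nu$ by picking a uniform element of the list, and one obtains a list by drawing $\lceil2N_\tau\rceil$ times from $\nu$.
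- For fixed accuracy and confidence, $\mathcal H$ has a $(1,\delta)$-DP learner that outputs an element of $\mathcal H$ and uses $d^6\,\mathrm{polylog}(d/\delta)$ samples (Ghazi et al., 2021).

**Upper bound.** Take the learner of the second result with error $1/8$, failure probability $0.05$ and $\delta=144^{-4}/n$, so that $n=\tilde O(d^6)$. We first shrink its output set, using a minimax argument as in Feldman and Xiao (2015).

Let $\tau=0.01$, let $\nu$ attain $N_\tau$, and fix $h\in\mathcal H$. For every $\mu$, conditioning $\nu$ on $\{g:\mu(g\ne h)\le\tau\}$ gives a distribution $Q\le N_\tau\nu$ with $\mathbb E_{g\sim Q}\,\mu(g\ne h)\le\tau$. The distributions $Q\le N_\tau\nu$ form a compact convex set. By the minimax theorem, a single $Q_h\le N_\tau\nu$ has this property for all $\mu$.

Draw a list $g_1,\dots,g_N$ independently from $\nu$, with $N=\lceil5N_\tau\rceil$. Given the output $h$ of the learner, accept each $g_l$ independently with probability $Q_h(g_l)/(N_\tau\nu(g_l))$. Return the first accepted index, or $1$ if there is none. Over the randomness of the list, no index is accepted with probability at most $e^{-5}$, and otherwise the selected function has law $Q_h$. By Markov's inequality, it then disagrees with $h$ on mass more than $1/8$ with probability at most $0.08$.

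For each fixed list, this algorithm is $(1,\delta)$-DP and has $N$ outputs, with $\log N=O(R)$. We convert it with Corollary 1, and output the function with the returned index. The resulting learner has the target privacy and uses $O(n\Gamma(R))$ samples. It fails with probability at most $0.05+e^{-5}+0.08+2\sqrt{n\delta}<1/4$.

**Lower bound.** Consider a private learner on $m$ samples, and let $\nu$ be its output law on an arbitrary fixed dataset. Given $h$ and $\mu$, let $E=\{g:\mu(g\ne h)\le1/4\}$. On some dataset, $E$ has probability at least $3/4>e^{-1}$. The indicator of $E$ is a post-processing of the learner, so it is $\varphi$-private for the relevant function in (1). Lemma 1 with $s_0=1$ gives $\nu(E)>e^{-s_m}$, and therefore $\log N_{1/4}\le s_m$.

By (10), we have $s_m=(m+1)^2$ for zCDP and $s_m=2^{m+1}-1$ for RDP. For KL privacy, $s_m$ is at most the result of applying $\exp$ to $3$ a total of $m$ times. In each case, $m\ge\Omega(\Gamma(R))-O(1)$. ∎

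### C.2 Proof of Corollary 4

Aden-Ali et al. (2021) give a $(1,\delta)$-DP algorithm that learns any Gaussian in $\mathbb R^d$ to total variation distance $\tau/3$, with probability $0.9$, from $n=\tilde O(d^2/\tau^2+\log(1/\delta))$ samples.

For covariances larger than $I_d$, the total variation distance between two Gaussians is at most a constant times the Euclidean distance between their means plus the Frobenius distance between their covariances. Our family therefore has a $\tau/3$-cover of size $N$, with $\log N=O(d^2\log(d\kappa/\tau))$. Replacing the estimate with the closest element of this cover gives a $(1,\delta)$-DP algorithm with $N$ outputs and error at most $\tau$.

Let $K$ be as in Corollary 1, and choose $\delta$ so that $\Lambda=\max(K,4\log144)$. Then $n=\tilde O(d^2/\tau^2+K)$ and $m=O(n+K)$, and the failure probability is at most $0.1+2\sqrt{n\delta}<1/4$. The result follows, since $K=O(d\sqrt{\log(d\kappa/\tau)})$ for zCDP and $K=O(1+\log d+\log\log(d\kappa/\tau))$ for RDP. ∎
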